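# Critical Window and Universal Corrections for the BBP Transition at Any Diverging Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of large rank leaves the noise spectrum of a matrix as a whole band of singular values. We determine the behavior of the individual singular values at this transition for real $p\times q$ matrices $W=W_0+M$ with Gaussian noise. For an $r$-fold degenerate signal they converge to the real Pearcey process whenever $r$ and $q-r$ diverge, however slowly and for any aspect ratio. For $1\ll r\ll q$ the transition has width $q^{-1/3}r^{-1/6}$. For arbitrary signal matrices we prove an asymptotic expansion of smooth local statistics to all orders in $m^{-1/4}$, where $m$ is an effective multiplicity. Its coefficients are universal, and its error bounds do not depend on the dimensions. At criticality the first correction is, up to a shift, one universal functional with an explicit amplitude.

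## I. Introduction

A common way to separate signal from noise in a data matrix is to look for a gap in its singular values. For a signal of finite rank, the gap opens at the Baik–Ben Arous–Péché (BBP) transition [2–4].

Forner, Maloney and Rosenow [1] studied real $p\times q$ matrices whose signal has $r$ equal singular values, with $\tilde r=r/q$ fixed. They mapped the curve on which the limiting density splits, and showed that it leaves the BBP point as $\tilde r^{1/3}$. The limiting density cannot tell how sharp this transition is in a finite matrix, or whether the crossover $1\ll r\ll q$ has statistics of its own.

Here we answer both questions along the entire phase boundary. The critical statistics are the same at every diverging rank, but they are approached slowly. The small parameter is $r^{-1/4}$, which is still $0.27$ at $r=200$. We therefore also treat the corrections, to all orders and for arbitrary signal matrices. The result is an analog of the Edgeworth expansion, in which inverse power sums of the signal play the role of cumulants.

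The limiting density and its support were described in Refs. [5, 6], and spectral splitting was studied in Ref. [7]. Pearcey statistics at a closing gap originate in Refs. [8, 9] and are known for many complex ensembles [10–12]. Expansions of local laws have been derived from exact formulas, for example at the soft edge of the classical ensembles [16]. Our proof uses a version of the Dunkl operator in infinitely many variables [17]. It also borrows the ideas of bounding moments through loop equations [18] and of treating a local limit as a random Nevanlinna function [19].

Two works are closest to ours. Adler, Ferrari and van Moerbeke [15] obtained the complex Pearcey process, with the exponents $-1/6$ and $-1/12$, for nonintersecting Brownian bridges. They sent first the dimension and then the number of outliers to infinity. Cipolloni, Erdős, Krüger and Schröder [13] constructed the real Pearcey correlation functions and proved their universality with an error $N^{-c}$; see also Ref. [14]. The flatness and boundedness assumptions of Ref. [13] exclude rectangular matrices and the regime $r\ll q$.

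We go beyond these works in three ways. First, we treat real rectangular matrices with no relation imposed between rank and dimensions. Second, we assume no limiting signal spectrum and no regularity of the density. Third, we obtain the exact order of the error and a complete expansion, which to our knowledge is new even for the deformed Gaussian orthogonal ensemble (GOE).

## II. Model

Let $W=W_0+M$ be a real $p\times q$ matrix, with $\nu=p-q\ge0$ and $\mathcal A=p/q$. The entries of $M$ are independent centered Gaussians of variance $\sigma^2/p$, and we use units in which $\sigma^2=p$. The eigenvalues of $W^\top W$ are $x_1\ge\dots\ge x_q$, and those of $W_0^\top W_0$ are $a_j=\vartheta_j^2$.

The self-consistency equation of Refs. [1, 5] can be written as $x=\Phi(w)$, where

$$
\Phi(w)=w[1+g(w)]^2+\nu[1+g(w)],\qquad g(w)=\sum_j\frac1{w-a_j}. \tag{1}
$$

Spectral edges are critical values of $\Phi$, and two edges merge when $\Phi'=\Phi''=0$.

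A *frame* consists of a scale $\mu>0$ and a point $w$ strictly between two consecutive values $a_j$, with $1+g(w)>0$. Let $r$ be the number of $a_j$ above $w$, and set

$$
u_j=\frac{\mu}{a_j-w},\quad s_k=\sum_ju_j^k,\quad
\frac1\epsilon=\frac{2w}\mu+\frac\nu{\mu-s_1},\quad
T=\epsilon(\mu-s_1),\quad c=\frac12+\frac{\nu\epsilon^2}{2T}. \tag{2}
$$

Then $\frac12\le c<1$. We magnify the spectrum by

$$
y_i=\frac{x_i-x_*}{\ell},\qquad \ell=\frac{T}{\mu\epsilon^2},\qquad x_*=\Phi(w)=\frac{cT\ell}\epsilon , \tag{3}
$$

and define the scaling fields

$$
\begin{aligned}
e_2&=T-s_2, & e_4&=s_4-(1+2c+2c^2)T\epsilon^2,\\
e_3&=s_3+(1+c)T\epsilon,\quad & e_5&=s_5+(1+3c+5c^2+5c^3)T\epsilon^3 .
\end{aligned} \tag{4}
$$

Differentiating Eq. (1) shows that $\Phi'(w)=\Phi''(w)=0$ is equivalent to $e_2=e_3=0$. Replacing $\mu$ by $\mu/\varsigma$ divides $u_j,\epsilon,T,e_k$ by $\varsigma,\varsigma,\varsigma^2,\varsigma^k$, respectively. We use this freedom to normalize $e_4$.

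We also admit the limiting case $\epsilon=0$ (Appendix A). In this case the $y_i$ are the eigenvalues of

$$
Y=T\operatorname{diag}(1/u_j)+s_1+\sqrt T\,Z, \tag{5}
$$

where $Z$ is a GOE matrix with off-diagonal variance one.

Fix $\tau\in\mathbb R$. The *reference ensemble* of even size $N$ is Eq. (5) with $T=\sqrt N+\tau$ and with $u_j=\pm N^{-1/4}$ in equal numbers. Up to scale, it is the comparison ensemble of Ref. [13]. The *real Pearcey process* $(\mathfrak p_k(\tau))_{k\in\mathbb Z}$ is the limit in law of its eigenvalues $(y_{N/2+k})_k$. The existence of this labeled limit is part of Theorem 2.

## III. Critical Window for a Degenerate Signal

Suppose that $W_0$ has $r$ singular values equal to $\vartheta$ and that the others vanish, with $0<r<q$. Exactly one value $\vartheta_c$ admits a frame with $(e_2,e_3,e_4)=(0,0,1)$; see Appendix F. This is the phase boundary of Ref. [1]. Let $w_c,x_c,\ell_c$ be the values of $w,x_*,\ell$ in that frame.

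**Theorem 1.** *Let*

$$
\vartheta^2=\Bigl(1+\frac{\tau\ell_c^2}{2x_c}\Bigr)\vartheta_c^2,\qquad x_*=\Phi\bigl(w_c\vartheta^2/\vartheta_c^2\bigr), \tag{6}
$$

*with $\Phi$ computed for the signal $\vartheta$. Along any sequence with $\min(r,q-r)\to\infty$, the variables $(x_{r+k}-x_*)/\ell_c$, $k\in\mathbb Z$, converge to $\mathfrak p_k(\tau)$ in finite-dimensional distributions. If $\mathcal A$ is bounded and $\tilde r\to0$, then, up to factors $1+O(\tilde r^{1/3})$,*

$$
\frac{\ell_c}{\sigma^2}\simeq\frac{(1+\sqrt{\mathcal A})^{4/3}}{\mathcal A^{7/6}}\,q^{-2/3}r^{-1/12},\qquad
\frac{\vartheta^2-\vartheta_c^2}{\sigma^2}\simeq\frac{(1+\sqrt{\mathcal A})^{2/3}}{2\mathcal A^{5/6}}\,\tau\,q^{-1/3}r^{-1/6}. \tag{7}
$$

In particular, the gap $x_r-x_{r+1}$ between signal and noise, divided by $\ell_c$, has the universal limit $\mathfrak p_0(\tau)-\mathfrak p_1(\tau)$. The rank condition cannot be weakened, since the limit has infinitely many points on each side.

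The $1/3$ law of Ref. [1] gives $\vartheta_c^2/\sigma^2$ with an error $O(\tilde r^{2/3})$. By Eq. (7), it therefore locates the transition to within its width when $r\ll q^{2/5}$.

## IV. Arbitrary Signal Matrices

For a general signal, we replace $\min(r,q-r)$ by the effective multiplicity

$$
m=\min_{\pm}\ \frac{\sum_{\pm u_j>0}u_j^4}{\max_{\pm u_j>0}u_j^4}. \tag{8}
$$

It is large when no single signal value dominates on either side of $w$. We call a model with a frame *$\delta$-critical* if

$$
m\ge\delta^{-4},\qquad |e_2-\tau|\le\delta,\quad |e_3|\le\delta,\quad |e_4-1|\le\delta . \tag{9}
$$

**Theorem 2.** *For each $\tau$ there is a real-valued random sequence $(\mathfrak p_k(\tau))_{k\in\mathbb Z}$ with the following property. Along every sequence of $\delta$-critical models with $\delta\to0$, including models with $\epsilon=0$, the sequence $(y_{r+k})_k$ converges to it in finite-dimensional distributions.*

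We outline the proof here. We deform the model continuously into the reference ensemble. Gaussian integration by parts expands the response to each signal value in powers of $u_j$, with coefficients that do not depend on $j$ (Appendix A). The large terms combine into the derivatives of $e_2,e_3,e_4$ (Appendix B), and the deformation can keep these fields almost fixed (Appendix C).

A local law is not needed, because our observables vanish wherever the Green function is large. We show afterwards, from the reference ensemble alone, that this cutoff removes little probability (Appendix D).

## V. Corrections to Scaling

Put $\gamma=\ell-1/\epsilon$, or $\gamma=-s_1/T$ if $\epsilon=0$. The local Green function and the smoothed counting function are

$$
\omega(z)=\gamma+\frac zT+\sum_i\frac1{y_i-z},\qquad
H=\gamma+\pi r-\sum_i\arg(\mathrm i-y_i). \tag{10}
$$

They determine the labeled eigenvalues. The number of eigenvalues near the origin is measured by

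$$
Q_R=\sum_i(1+y_i^2/R^2)^{-2}=\tfrac12\bigl[R\operatorname{Im}\omega(\mathrm iR)-R^2\operatorname{Re}\omega'(\mathrm iR)\bigr].
$$

An *observable* is a smooth function of $H$ and of finitely many values $\omega^{(k)}(z)$ with $z\notin\mathbb R$. It is *local* if, on the values these variables can take, it satisfies two conditions. It is bounded, as is each of its derivatives. For some $R\ge1$, it vanishes with all its derivatives unless $|\omega(\mathrm i)|\le R$ and $Q_R\ge13$.

We assign an order to each model parameter:

| Parameter | $c,\ T\epsilon^2$ | $\epsilon,\ e_2-\tau,\ e_3,\ e_4-1$ | $1/T$ | $s_k$, $k\ge5$ |
|---|---|---|---|---|
| Order | $0$ | $1$ | $2$ | $k-4$ |

In a $\delta$-critical model, a monomial of order $k$ is $O(\delta^k)$ by Lemma 1 below. We write $\mathbb E_\tau$ for expectation under the limit law of $(H,\omega)$ constructed in Appendix D.

**Theorem 3.** *For each $\tau$ and each local observable $F$, there are polynomials $\Lambda_k$ in these parameters, homogeneous of order $k$, whose coefficients depend only on $F$ and $\tau$. For every $K\ge1$, all sufficiently small $\delta$ and every $\delta$-critical model,*

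$$
\Bigl|\mathbb EF-\mathbb E_\tau F-\sum_{k=1}^{K-1}\Lambda_k\Bigr|\le C(F,\tau,K)\,\delta^K . \tag{11}
$$

*With the universal functionals $\lambda_k(F)$ and $\lambda_*(F)$ of Eq. (E2),*

$$
\Lambda_1=\frac{e_2-\tau}2\lambda_2-\frac{e_3}3\lambda_3-\frac{e_4-1}4\lambda_4-\frac{e_5}5\lambda_5+c\epsilon\,\lambda_* . \tag{12}
$$

*At exact criticality, $(e_2,e_3,e_4)=(0,0,1)$, this reduces to*

$$
\mathbb EF=\mathbb E_0F+\kappa\,\lambda_*(F)+\frac{e_5}5\lambda_1(F)+O(m^{-1/2}),\qquad \kappa=\frac{e_5}5+c\epsilon . \tag{13}
$$

*Here $\lambda_1$ is the response to a rigid shift of the spectrum, and $\lambda_*$ is not a multiple of $\lambda_1$.*

For the degenerate signal at $\vartheta_c$, with $\tilde r$ and $\mathcal A$ fixed, Eq. (11) is a series in $q^{-1/4}$. In the crossover regime, Appendix F gives $\kappa\simeq r^{-1/4}/5$. The rate $r^{-1/4}$ is therefore exact there.

## VI. Discussion

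The extensive-rank BBP transition belongs to one universality class along its whole phase boundary, and this class takes over as soon as the rank diverges. The corrections are universal as well. At any fixed order, the signal spectrum and the shape of the matrix enter through finitely many explicit numbers.

Our proofs use white Gaussian noise. Since $W_0$ is arbitrary, they also apply conditionally on any further independent noise, but they do not cover noise without a Gaussian component. The expansion is asymptotic and concerns smooth local observables. For the distribution of individual eigenvalues we prove convergence only.

## References

[1] N. Forner, A. Maloney and B. Rosenow, *BBP phase transition for an extensive number of outliers*, arXiv:2511.18501.

[2] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).

[3] F. Benaych-Georges and R. R. Nadakuditi, J. Multivariate Anal. **111**, 120 (2012).

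[4] A. Bloemendal and B. Virág, Ann. Probab. **44**, 2726 (2016).

[5] R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. **98**, 678 and 1099 (2007).

[6] P. Loubaton and P. Vallet, Electron. J. Probab. **16**, 1934 (2011).

[7] I. D. Landau, G. C. Mel and S. Ganguli, Phys. Rev. E **108**, 054129 (2023).

[8] E. Brézin and S. Hikami, Phys. Rev. E **57**, 4140 (1998).

[9] C. A. Tracy and H. Widom, Commun. Math. Phys. **263**, 381 (2006).

[10] M. Capitaine and S. Péché, Probab. Theory Relat. Fields **165**, 117 (2016).

[11] W. Hachem, A. Hardy and J. Najim, arXiv:1507.06013.

[12] L. Erdős, T. Krüger and D. Schröder, arXiv:1809.03971.

[13] G. Cipolloni, L. Erdős, T. Krüger and D. Schröder, *Cusp universality for random matrices II: the real symmetric case*, arXiv:1811.04055.

[14] L. Erdős, J. Henheik and V. Riabov, arXiv:2410.06813.

[15] M. Adler, P. L. Ferrari and P. van Moerbeke, *Airy processes with wanderers and new universality classes*, Ann. Probab. **38**, 714 (2010).

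[16] F. Bornemann, arXiv:2403.07628.

[17] M. Nazarov and E. Sklyanin, SIGMA **9**, 078 (2013); A. N. Sergeev and A. P. Veselov, Int. Math. Res. Not. **2015**, 10959.

[18] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[19] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015); J. Huang and L. Zhang, arXiv:2411.10586.

## Appendix A: Details on the Loop Equations

Throughout the appendices, $\delta$ is small. Constants depend only on $\tau$, on $K$ and on the observable. The observable enters through its list of variables, its number $R$, and bounds on finitely many of its derivatives.

By orthogonal invariance we take $(W_0)_{ij}=\vartheta_j\delta_{ij}$. We write

$$
Y=\frac{W^\top W-x_*}\ell,\quad \beta=\frac w\mu=\frac{1-c}\epsilon,\quad
f_3=(1+c)T\epsilon,\quad f_4=(1+2c+2c^2)T\epsilon^2,
$$

and $\|u\|=\max_j|u_j|$.

*Parameters.* The model is recovered from $(u,T,\epsilon,\nu)$ by $\mu=T/\epsilon+s_1$ and $a_j=\mu(\beta+1/u_j)$. Conversely, for $u_j$ of both signs, these formulas define a model and a frame whenever

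$$
c<1,\qquad 1/u_j\ge-\beta\ \text{ for all } j,\qquad s_2<2T. \tag{A1}
$$

Indeed, $s_1\ge-\beta s_2\ge-s_2/(2\epsilon)$, so $\mu>0$.

Let $\epsilon\to0$ at fixed dimensions, with $u_j$ and $T$ converging to nonzero limits. Then $\ell\epsilon=(1+s_1\epsilon/T)^{-1}$, and

$$
\frac{\vartheta_j}{\ell}\to\sqrt{T/2},\qquad \frac{a_j-x_*}{\ell}\to \frac T{u_j}+s_1,\qquad \gamma\to-\frac{s_1}T .
$$

Expanding $W^\top W$ shows that $Y$ converges to the matrix (5).

**Lemma 1.** *In a $\delta$-critical model, $s_4+T\epsilon^2\le C$, $\epsilon\le\|u\|\le C\delta$, $1/T\le C\delta^2$ and $s_2<2T$.*

*Proof.* Let $\epsilon>0$. Since $a_j\ge0$, every negative $u_j$ is at most $-1/\beta$. Hence $2\epsilon\le1/\beta\le\|u\|$, and $u_j^3(u_j+1/\beta)\ge0$ for all $j$. Summing gives $f_3/\beta\le s_4+e_3/\beta$. Also

$$
f_4=\Bigl(1-\frac{2c^3}{1+c}\Bigr)\frac{f_3}\beta\le\frac56\,\frac{f_3}\beta .
$$

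As $s_4=e_4+f_4$, we obtain, in any frame,

$$
e_4\le s_4\le6e_4+5|e_3|\,\|u\| . \tag{A2}
$$

This is also true for $\epsilon=0$. The claims now follow from $\|u\|\le\delta s_4^{1/4}$, $s_2\ge s_4/\|u\|^2$ and $T=s_2+e_2$. ∎

*Forms.* A *form* $\psi(y)$ is a finite sum of terms $\Theta\,\partial_z^k(z-y)^{-1}$, where $z\notin\mathbb R$ and $\Theta$ is an observable. It is *local* if all its coefficients $\Theta$ are local. Set

$$
\operatorname{Res}\psi=\lim_{y\to\infty}y\psi(y),\qquad \hat y\psi=y\psi-\operatorname{Res}\psi,\qquad \langle\psi\rangle=\mathbb E\operatorname{Res}\psi .
$$

The gradient $d\Theta$ is defined by the chain rule from $d\omega(z)=-(z-y)^{-2}$ and $dH=-(1+y^2)^{-1}$. Thus $d\Theta(y_i)=\partial\Theta/\partial y_i$ and $\operatorname{Res}d\Theta=0$. Define

$$
L\,\frac{\Theta}{z-y}=\Theta\Bigl[\frac{\omega(z)}{z-y}-\frac1{(z-y)^2}\Bigr]-\frac{2\,d\Theta(y)}{z-y}, \tag{A3}
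$$

and extend $L$ to higher poles by differentiating in $z$ at fixed $\Theta$.

These rules contain no model parameter. They preserve locality, because $\omega$ is a Nevanlinna function and so $|\omega^{(k)}(z)|\le C_{k,z}|\omega(\mathrm i)|$. In particular, for any word $\mathsf w$ in $L$ and $\hat y$, the observable $\operatorname{Res}\mathsf w\,dF$ is local if $F$ is.

We also use the operators

$$
D=L-\frac{\hat y}T,\quad V=1+\epsilon D,\quad U=\beta+cD+\frac{\hat yV}T,\quad
L_\epsilon=VU-\beta=D+c\epsilon D^2+\frac{V\hat yV}T .
$$

Evaluating on $\Theta/(z-y)$ and differentiating in $z$ gives

$$
\operatorname{Tr}\psi(Y)=\operatorname{Res}(D-\gamma)\psi,\qquad [L,\hat y]\psi=-\psi+2\,d\operatorname{Res}\psi . \tag{A4}
$$

Finally, put

$$
A_j(\psi)=\frac{\mu}{\ell\vartheta_j}\,\mathbb E\,[W\psi(Y)]_{jj},\qquad B_j(\psi)=\mu\epsilon\,\mathbb E\,\psi(Y)_{jj}.
$$

Changing the sign of row $j$ shows that $\mathbb E[W\psi(Y)]_{jj}$ is odd in $\vartheta_j$ when all other parameters are fixed. Hence $A_j$ extends continuously to $\vartheta_j=0$.

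**Lemma 2.** *For local forms, and for forms with polynomial coefficients,*

$$
A_j(V\psi)=B_j(\psi),\quad
(\beta+1/u_j)A_j(\psi)=B_j(U\psi)+\langle\psi\rangle,\quad
\sum_jB_j(\psi)=\mu\langle V\psi\rangle-\frac T\epsilon\langle\psi\rangle . \tag{A5}
$$

*Consequently,*

$$
A_j(\psi)=u_j\langle\psi\rangle+u_jA_j(L_\epsilon\psi). \tag{A6}
$$

*Proof.* Let $G=(\zeta-W^\top W)^{-1}$ and $\partial_{ab}=\partial/\partial W_{ab}$. Direct differentiation gives

$$
\sum_b\partial_{jb}G_{bj}=\operatorname{Tr}G\,(WG)_{jj}+(WG^2)_{jj},\qquad
\sum_a\partial_{aj}(WG)_{aj}=(\nu+\zeta\operatorname{Tr}G)G_{jj}+(W^\top WG^2)_{jj}.
$$

Also $\partial_{ab}\Theta=(2/\ell)[W\,d\Theta(Y)]_{ab}$. Write $\mathcal D=(\gamma-D)/\ell$ and $\hat x=x_*+\ell\hat y$, and evaluate forms at $Y$. The preceding formulas say that

$$
\sum_b\partial_{jb}\psi_{bj}=(W\mathcal D\psi)_{jj},\qquad
\sum_a\partial_{aj}(W\psi)_{aj}=(\hat x\mathcal D\psi+\nu\psi)_{jj}.
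$$

Gaussian integration by parts in $\mathbb E(W\psi)_{jj}$ and in $\mathbb E(W^\top W\psi)_{jj}$ then yields

$$
\mathbb E[W(1-\mathcal D)\psi]_{jj}=\vartheta_j\mathbb E\psi_{jj},\qquad
\vartheta_j\mathbb E(W\psi)_{jj}=\mathbb E[\hat x(1-\mathcal D)\psi-\nu\psi]_{jj}+\ell\langle\psi\rangle .
$$

Since $1-\mathcal D=V/(\ell\epsilon)$ and $\hat x(1-\mathcal D)-\nu=(T/\epsilon)U$, these are the first two identities. The third follows from Eq. (A4). ∎

**Lemma 3.** *In a $\delta$-critical model, for every local form $\psi$ and every $J\geq1$,*

$$
A_j(\psi)=\sum_{k<J}u_j^{k+1}\langle L_\epsilon^k\psi\rangle+O(|u_j|^{J+1}). \tag{A7}
$$

*Proof.* After iterating Eq. (A6) $J+1$ times, it suffices to prove $A_j(\psi)=O(1)$ for local $\psi$.

On the support of $\psi$, at least twelve of the $y_i$ lie in $[-R^3,R^3]$. Indeed, $\sum_i(1+y_i^2)^{-1}\le R$, so the remaining points contribute at most $1$ to $Q_R$.

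Put $\ell'=\ell/\sqrt{x_*}$, so that $\ell'^2=1/(c\mu\epsilon)$. The ratio $\ell/x_*=\epsilon/(cT)$ is small. Therefore

$$
\mathcal W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}
$$

has twelve positive eigenvalues within $C\ell'$ of $\sqrt{x_*}$. Delete the two indices belonging to row $j$ and column $j$ of $W$. By interlacing, the minor has ten such eigenvalues.

Let $\mathfrak g$ be the $2\times2$ block of $(\sqrt{x_*+\ell z}-\mathcal W)^{-1}$ at the deleted indices. For $z$ in a compact subset of the upper half-plane, the Schur complement formula gives

$$
\operatorname{Im}\mathfrak g^{-1}\ge\frac1{C\ell'}\sum_{l=1}^{10}\xi_l\xi_l^\top .
$$

Here $\xi_l\in\mathbb R^2$ consists of the projections of the deleted row and column on a pair of singular vectors of the minor. We use the ten singular values closest to $\sqrt{x_*}$. Given the minor, the $\xi_l$ are independent standard Gaussian vectors.

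It follows that $\|\mathfrak g\|\le C\ell'X$ on the support, where $X=\operatorname{Tr}(\sum_l\xi_l\xi_l^\top)^{-1}$. This is a sum of two inverse $\chi^2_9$ variables, so $\mathbb EX^2<\infty$. The bound holds for every value of $\vartheta_j$, with the other parameters fixed.

For $\varphi=(z-Y)^{-1}$ we obtain

$$
\varphi_{jj}=O(\ell'^2X),\qquad (W\varphi)_{jj}=\ell\mathfrak g_{12}=O(\ell\ell'X),\qquad
\partial_{jj}(W\varphi)_{jj}=\ell(\mathfrak g_{11}\mathfrak g_{22}+\mathfrak g_{12}^2)=O(\ell\ell'^2X^2).
$$

Cauchy's formula and complex conjugation extend these bounds to all poles. They also give $\partial_{jj}\Theta=O(\ell'X)$.

The first bound shows $B_j(\psi)=O(1)$. Oddness in $\vartheta_j$ and the mean value theorem show $A_j(\psi)=O(\mu\ell'^2)=O(1/\epsilon)$. Finally, Eq. (A5) gives $A_j(\psi)=B_j(\psi)-\epsilon A_j(D\psi)=O(1)$. ∎

## Appendix B: Response to a Deformation

Consider a $C^1$ path of $\delta$-critical models of fixed dimensions. Define its speed by

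$$
v=|\dot e_2|+|\dot e_3|+|\dot e_4|+|\dot\epsilon|+\frac{\epsilon|\dot T|}T+\sum_j|\dot u_j|u_j^4 .
$$

**Lemma 4.** *For every local $F$ and every $K\ge1$,*

$$
\frac d{dt}\mathbb EF=\langle\Gamma\,dF\rangle+O(\delta^Kv), \tag{B1}
$$

*where*

$$
\Gamma=\frac{\dot e_2}2L_\epsilon^2-\frac{\dot e_3}3L_\epsilon^3-\frac{\dot e_4}4L_\epsilon^4-\sum_{k=5}^{K+4}\frac{\dot s_k}kL_\epsilon^k+\dot\epsilon\,P+\frac{\epsilon\dot T}T\,P' .
$$

*Here $P$ and $P'$ are polynomials in the noncommuting operators $L,\hat y$, with coefficients polynomial in $c,T\epsilon^2,\epsilon,1/T$. The order-zero part of $P$ is*

$$
-c(1+4c+9c^2)\,T\epsilon^2L^5+(3c-1)\,L\hat yL . \tag{B2}
$$

*In particular, $|\frac d{dt}\mathbb EF|\le Cv$.*

*Proof.* We may assume $\epsilon>0$. The case $\epsilon=0$ follows from the integrated identity by taking $\nu=0$ and a constant $\epsilon\to0$.

Put $\phi=dF$. Then $\langle\phi\rangle=0$, and $\langle D\hat y\phi\rangle=\langle\hat yD\phi\rangle$ by Eq. (A4). Write $\mathsf t=\dot T/T$ and $\mathsf e=\dot\epsilon/\epsilon$.

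*Motion of the signal.* With $x_*,\ell,\gamma,T$ held fixed, $\partial\,\mathbb EF/\partial a_j=A_j(\phi)/\mu$. Since $a_j=\mu(\beta+1/u_j)$, the signal contributes

$$
-\sum_j\frac{\dot u_j}{u_j^2}A_j(\phi)+\frac{\dot\mu}\mu\sum_j\Bigl(\beta+\frac1{u_j}\Bigr)A_j(\phi)+\dot\beta\sum_jA_j(\phi).
$$

Take $J=K+5$. By Lemma 3, the first term equals $-\sum_{k=1}^{K+4}(\dot s_k/k)\langle L_\epsilon^k\phi\rangle+O(\delta^Kv)$. By Eq. (A5), the second equals $\dot\mu\langle L_\epsilon\phi\rangle-(\dot\mu/\mu)(T/\epsilon)\langle U\phi\rangle$.

For the third, let $V^{-1}$ denote the polynomial $\sum_{k<J}(-\epsilon D)^k$. Then $\phi=VV^{-1}\phi+\psi$ with $\psi=(-\epsilon D)^J\phi$, and Eq. (A5) gives

$$
\sum_jA_j(\phi)=-\frac T\epsilon\langle V^{-1}\phi\rangle+\sum_jA_j(\psi)-\mu\langle\psi\rangle .
$$

By Lemma 3 and $\mu-s_1=T/\epsilon$, the last two terms sum to $O(\epsilon^J(s_2+T/\epsilon))$. After multiplication by $\dot\beta=O((|\mathsf t|+|\mathsf e|)/\epsilon)$, this is $O(\delta^Kv)$.

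*Motion of the frame.* We have $y_i=x_i/\ell-cT/\epsilon$ and $\gamma=\ell-1/\epsilon$. Equation (A4) gives

$$
\mathbb E\sum_i\phi(y_i)=\langle D\phi\rangle,\qquad \mathbb E\sum_iy_i\phi(y_i)=\langle\hat y(D-\gamma)\phi\rangle .
$$

Equation (10) gives $\partial_\gamma F=-\operatorname{Res}\hat y\phi$ and $\partial_{1/T}F=-\frac12\operatorname{Res}\hat y^2\phi$. The frame therefore contributes

$$
\Bigl\langle\Bigl[-\frac{\dot\ell}\ell\frac T\epsilon U-\frac d{dt}\Bigl(\frac{cT}\epsilon\Bigr)D-\frac{\mathsf e}\epsilon\hat y+\frac{\mathsf t}{2T}\hat y^2\Bigr]\phi\Bigr\rangle .
$$

*Cancellations.* Add the two contributions, using

$$
\dot\mu-\dot s_1=\frac T\epsilon(\mathsf t-\mathsf e),\quad
\frac{\dot\mu}\mu+\frac{\dot\ell}\ell=\mathsf t-2\mathsf e,\quad
\epsilon\dot\beta=(c-\tfrac12)\mathsf t-c\,\mathsf e,\quad
\frac d{dt}\frac{cT}\epsilon=\frac T\epsilon\bigl[\tfrac12\mathsf t+(c-1)\mathsf e\bigr].
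$$

The result is Eq. (B1) with the operator

$$
-\sum_{k=2}^{K+4}\frac{\dot s_k}kL_\epsilon^k
+\mathsf t\Bigl[\frac T2L^2+(c-\tfrac12)T\epsilon S+\epsilon D\hat yD\Bigr]
-\mathsf e\bigl[cT\epsilon S+\epsilon D\hat yD\bigr], \tag{B3}
$$

where $S=D^3\sum_{k<J-3}(-\epsilon D)^k$.

Let $O_k$ denote terms of order at least $k$ in $\epsilon$ and $1/T$. The definition of $L_\epsilon$ gives

$$
\begin{aligned}
L^2&=L_\epsilon^2-2c\epsilon L_\epsilon^3+5c^2\epsilon^2L_\epsilon^4+\epsilon\,O_2,\\
S&=L_\epsilon^3-(1+3c)\epsilon L_\epsilon^4+(1+4c+9c^2)\epsilon^2L^5-\frac{\hat yL^2+L\hat yL+L^2\hat y}T+O_3 .
\end{aligned}
$$

Since $\dot c=(c-\frac12)(2\mathsf e-\mathsf t)$, we also have

$$
\dot f_3=3T\epsilon\bigl[\tfrac12\mathsf t+c\,\mathsf e\bigr],\qquad
\dot f_4=4T\epsilon^2\bigl[\tfrac12(1+c-c^2)\mathsf t+c(1+3c)\mathsf e\bigr].
$$

Thus the $\mathsf t$ and $\mathsf e$ terms of Eq. (B3) sum to

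$$
\frac{\dot T}2L_\epsilon^2-\frac{\dot f_3}3L_\epsilon^3+\frac{\dot f_4}4L_\epsilon^4+\epsilon\,\mathsf e\,P+\epsilon\,\mathsf t\,P'.
$$

The remainders have the stated form because $T\,O_2$ is polynomial in $c,T\epsilon^2,\epsilon,1/T$. Together with Eq. (4), this gives $\Gamma$. Finally, Eq. (A4) gives $\langle(\hat yL^2+L^2\hat y)\phi\rangle=2\langle L\hat yL\phi\rangle$, which yields Eq. (B2). ∎

## Appendix C: A Path to the Reference Ensemble

**Lemma 5.** *Every $\delta$-critical model is joined to the reference ensemble of any even size $N\ge2\delta^{-4}$ by at most two consecutive paths of $\delta$-critical models, with $\int v\,dt\le C\delta$. At their endpoints, $\mathbb EF$, $T$, $\epsilon$ and all $s_k$ are continuous.*

*Proof. First path.* This path takes $\epsilon$ to zero. Multiply the positive $u_j$ by $\mathrm e^t$, and keep the negative ones and $\nu$ fixed. Let $s_k^\pm$ be the parts of $s_k$ belonging to the two signs. Choose $T(t)$ and $\epsilon(t)$ so that $e_3$ and $e_2/\sqrt{e_4}$ stay constant. This means

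$$
\dot\epsilon=-\frac{s_3^++\epsilon\dot T/2}{cT},\qquad
\dot T=2s_2^++\frac{e_2}{2e_4}\dot e_4, \tag{C1}
$$

where

$$
\dot e_4=4s_4^+-\dot f_4,\qquad -\dot f_4=4(1+3c)\epsilon s_3^++2c(2+c)\epsilon^2\dot T .
$$

At each time, rescale the frame by $\varsigma=[e_4(t)/e_4(0)]^{1/4}$. We mark rescaled quantities by a bar, so that $\bar e_2$ and $\bar e_4$ are constant. The multiplicity $m$ is also constant.

As long as the rescaled model is $\delta$-critical, Lemma 1 bounds the last term of Eq. (C1) by $C\delta^2(s_2^++|\dot T|)$. The system can then be solved for the derivatives, and $s_2^+\le\dot T\le3s_2^+$.

Consequently $T$, $e_4$ and $\beta$ increase, while $\epsilon$, $c$, $f_4$ and $|\bar e_3|$ do not increase. Conditions (A1) and (9) therefore persist, and the solution cannot blow up in finite time. Since $f_3=e_3-s_3$ and $s_3\to+\infty$, the path reaches $\epsilon=0$ at a finite time.

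We now bound the length of the rescaled path. Equation (C1) gives $-\dot\epsilon/\epsilon\ge\dot T/(2T)$, and hence $|d\log\bar T|\le2|d\log\bar\epsilon|$. As $\bar\epsilon$ and $\bar e_3$ are monotone, the first five terms of $v$ integrate to $O(\delta)$.

All $\bar u_j$ of one sign move in proportion. The last term of $v$ is therefore at most $C\delta\sum_\pm|d\bar s_4^\pm/dt|$. The functions $\bar s_4^-$ and $\bar f_4$ are bounded and monotone, and $\bar s_4^+=\bar e_4+\bar f_4-\bar s_4^-$. This term also integrates to $O(\delta)$.

*Second path.* Now $\epsilon=0$. Let $u'$ be the vector of the reference ensemble. Use the concatenated vector $((1-t)^{1/4}u,\ t^{1/4}u')$ for $0<t<1$, and choose $T$ so that $e_2$ moves linearly to $\tau$.

The fields $e_3$ and $e_4$ move monotonically to $0$ and $1$, and $m\ge\delta^{-4}$ throughout. The length is at most $3\delta+\sum_j|u_j|^5+\sum_j|u_j'|^5=O(\delta)$.

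At each endpoint, one group of diagonal entries in Eq. (5) diverges. The corresponding eigenvalues go to $\pm\infty$ with the same signs, and the others converge to those of the remaining block. The variables (10) converge, since each eigenvalue at $+\infty$ cancels its own contribution to $\pi r$. ∎

Write $\mathbb E^{(N)}$ for expectation in the reference ensemble. Lemmas 4 and 5 give

$$
|\mathbb EF-\mathbb E^{(N)}F|\le C\delta\qquad(N\ge2\delta^{-4}). \tag{C2}
$$

In particular, $\mathbb E^{(N)}F$ is a Cauchy sequence for every local $F$.

## Appendix D: Details on the Limit Law

We prove Theorem 2.

*The reference ensemble.* As $\epsilon\to0$, both $A_j(\psi)$ and $B_j(\psi)$ tend to $T\,\mathbb E\psi_{jj}$. For the reference ensemble, Lemma 2 becomes

$$
A_j((1/u_j-L)\psi)=\langle\psi\rangle,\qquad \sum_jA_j(\psi)=\langle(TL-\hat y)\psi\rangle .
$$

Apply the first identity to $(1/u_j+L)\psi$ and sum over $j$. Since $u_j^{-2}=\sqrt N$ and $\sum_j1/u_j=0$, we obtain

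$$
\Bigl\langle\Bigl[L^3+\frac{\sqrt N}T(\hat y-\tau L)-\frac1T\hat yL^2\Bigr]\psi\Bigr\rangle=0 . \tag{D1}
$$

For $R\ge1$, measure $z$ and $y$ in units of $R$, and set $\omega_R(\zeta)=R^{-1/3}\omega(R\zeta)$. On forms not involving $H$, the three terms of Eq. (A3) become

$$
L=R^{1/3}\bigl(L_0+R^{-4/3}L_1+R^{-8/3}L_2\bigr). \tag{D2}
$$

The operator $L_0$ multiplies $\Theta/(\zeta-y)$ by $\omega_R(\zeta)$. The operators $L_1$ and $L_2$ do not raise the degree of a polynomial coefficient.

Fix $\zeta$ in the upper half-plane and put $\Pi=\omega_R(\zeta)^3+\zeta$. Apply Eq. (D1) to $\overline\Pi/(\zeta-y)$. Derivatives of $\omega_R$ at $\zeta$ are bounded by constant multiples of $|\omega_R(\zeta)|$. For $T\ge R^{4/3}$, this gives

$$
\mathbb E^{(N)}|\Pi|^2\le C_\zeta R^{-2/3}\,\mathbb E^{(N)}(1+|\omega_R(\zeta)|)^5 .
$$

The left side controls the sixth moment of $\omega_R(\zeta)$. By Young's inequality that moment is bounded, and $\mathbb E^{(N)}|\Pi|^2\le C_\zeta R^{-2/3}$.

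Nevanlinna functions with a given bound on $|\omega(\mathrm i)|$ form a compact set for locally uniform convergence. The case $R=1$ thus shows that $\omega$ is tight. Take any subsequential limit.

The only cube root of $-\zeta$ in the closed upper half-plane is $\omega_\infty(\zeta)=\mathrm e^{\mathrm i\pi/3}\zeta^{1/3}$. Under the limit law, $\omega_R\to\omega_\infty$ in probability as $R\to\infty$. By Stieltjes inversion, the counting measure of the points $y_i/R$, multiplied by $R^{-4/3}$, converges vaguely in probability to $\frac{\sqrt3}{2\pi}|y|^{1/3}dy$. Hence there are almost surely infinitely many points on each side, and $Q_R\to\infty$.

*Removing the cutoff.* Given $\eta>0$, we can now choose a local observable $0\le\chi\le1$, depending only on $\omega$, with $\lim_N\mathbb E^{(N)}\chi>1-\eta$. By Eq. (C2), $\omega$ is tight along every sequence of models with $\delta\to0$.

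To treat $H$, let $0\le b\le1$ be a smooth bump function with $b(0)=1$. The constant in Eq. (C2) for $\chi\,b(H/B)$ does not depend on $B\ge1$. Compare with one fixed large reference ensemble, and then take $B$ large. This gives $\liminf\mathbb E[\chi\,b(H/B)]>1-2\eta$, so $H$ is tight.

For every observable $F$ that is bounded with its derivatives, $\mathbb E[\chi F]$ has a limit independent of the sequence of models. Since $\eta$ is arbitrary, $(H,\omega)$ converges in law, and the limit depends only on $\tau$. This defines $\mathbb E_\tau$.

*Labels.* Realize the convergence almost surely. The counting measures then converge vaguely. If a real number $y$ is not a limit point, a neighborhood of $y$ is eventually free of eigenvalues, and $\omega$ converges uniformly near $y$. The identity

$$
\pi\bigl(r-\#\{i:y_i>y\}\bigr)=H+\operatorname{Im}\int_{\mathrm i}^y\omega(z)\,dz
$$

shows that the counting function converges at $y$. As the limit has infinitely many points on both sides, each $y_{r+k}$ converges to a finite limit. ∎

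## Appendix E: Details on the Expansion

We prove Theorem 3 by induction on $K$, for all local observables at once. The case $K=1$ is Eq. (C2) with $N\to\infty$.

Assume Eq. (11) for some $K$. Expand $\Gamma$ in words $\mathsf w$ in $L$ and $\hat y$, and apply the hypothesis to each local observable $\operatorname{Res}\mathsf w\,dF$. Lemma 4 becomes

$$
d\,\mathbb EF=\sum_{k=1}^K\Omega_k+O(\delta^Kv\,dt). \tag{E1}
$$

Here $\Omega_k$ is a differential one-form in the variables $\epsilon,T,e_2-\tau,e_3,e_4-1,s_5,\dots,s_{K+4}$. It is homogeneous of order $k$, and its coefficients are polynomial in these variables, in $1/T$ and in the parameter $\nu$.

*The forms $\Omega_k$ are closed.* Choose at least $K+3$ distinct nonzero reals $\alpha_i$ with $\sum_i\alpha_i^3=0$ and $\sum_i\alpha_i^4=1$. By the Vandermonde determinant, the map from $\alpha$ to its power sums of degrees $2,\dots,K+4$ has a smooth local right inverse.

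Fix an integer $\nu'\ge0$. For a large integer $n$, set $\delta=n^{-1/4}$ and let $u$ contain $n$ copies of each $\delta\alpha_i$. Introduce primed variables by

$$
\nu=n\nu',\quad \epsilon=\delta\epsilon',\quad T=\delta^{-2}T',\quad
(e_2-\tau,e_3,e_4-1)=\delta\,(e_2',e_3',e_4'),\quad s_k=\delta^{k-4}s_k' .
$$

Prescribing these variables amounts to requiring

$$
\sum_i\alpha_i^2=T'-\delta^2e_2,\quad \sum_i\alpha_i^3=\delta e_3-f_3',\quad \sum_i\alpha_i^4=e_4+f_4',\quad \sum_i\alpha_i^k=s_k'\quad(5\le k\le K+4),
$$

where $f_3'$ and $f_4'$ are evaluated at $(T',\epsilon',\nu')$.

For all large $n$, these equations can be solved smoothly on a fixed small ball of primed variables in which $\epsilon'>0$ is small. The solutions satisfy (A1) and (9). Each closed loop in the ball therefore gives a closed loop of models, of length $O(\delta)$.

Integrating Eq. (E1) around it yields $\sum_{k\le K}\delta^k\oint\Omega_k=O(\delta^{K+1})$, with the integrals taken in the primed variables. They do not depend on $n$, so they all vanish. Thus $d\Omega_k=0$ on a ball, for every integer $\nu'\ge0$. By polynomiality, $d\Omega_k=0$ identically.

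*Integration.* Substitute $2c-1=\nu\epsilon^2/T$. Write $\Omega_k$ as a sum of distinct monomials $\mathfrak m$ of order $k$ in the model parameters, each multiplied by a constant combination of logarithmic differentials of the variables.

Since $k>0$, no $\mathfrak m$ is a nonnegative power of $\nu$, so $d\log\mathfrak m\ne0$. Closedness forces each combination to be a multiple of $d\log\mathfrak m$. Hence $\Omega_k=d\Lambda_k$, with $\Lambda_k$ a polynomial of order $k$. For $k<K$ this is the polynomial already constructed, because $\Omega_k$ involves only the lower orders.

Now integrate Eq. (E1) along the path of Lemma 5 and let $N\to\infty$. All monomials of positive order tend to zero at the reference ensemble. We obtain Eq. (11) with $K+1$ in place of $K$.

*The first correction.* Define

$$
\lambda_k(F)=\mathbb E_\tau\operatorname{Res}L^k\,dF,\qquad \lambda_*(F)=\mathbb E_\tau\operatorname{Res}L\hat yL\,dF . \tag{E2}
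$$

The part of $\Lambda_1$ that survives at $\epsilon=0$ is read off from $\Gamma$. The rest is obtained by integrating Eq. (B2) in $\epsilon$, using

$$
\partial_\epsilon(c\epsilon)=3c-1,\qquad
\partial_\epsilon\bigl[(1+3c+5c^2+5c^3)T\epsilon^3\bigr]=5c(1+4c+9c^2)T\epsilon^2 .
$$

This proves Eq. (12).

At $\tau=0$, apply Eq. (D1) to $\psi=L^2dF$ and let $N\to\infty$. With Eq. (A4), this gives $\lambda_5=-\lambda_*-\lambda_1$, and Eq. (13) follows. Since $\operatorname{Res}L\,d\omega(z)=-\omega'(z)$ and $\operatorname{Res}L\,dH=-\operatorname{Im}\omega(\mathrm i)$, the functional $\lambda_1$ is the response to a shift.

Finally, take $F_R=\chi\operatorname{Im}\omega(R\zeta)$. Here $\chi$ is a smooth cutoff in $\omega_R(\zeta)$ and $R^{-4/3}Q_R$, supported near their limiting values and equal to one in a smaller neighborhood. This observable is local for large $R$. By Eq. (D2) and bounded convergence,

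$$
\lambda_1(F_R)=O(R^{-2/3}),\qquad
R^{-2/3}\lambda_*(F_R)\to-\operatorname{Im}\partial_\zeta\bigl(\zeta\omega_\infty^2\bigr)=-\tfrac53\operatorname{Im}\omega_\infty(\zeta)^2 .
$$

The limit is nonzero when $\operatorname{Re}\zeta\ne0$. Thus $\lambda_*$ is not a multiple of $\lambda_1$. ∎

## Appendix F: Details on the Degenerate Signal

We prove Theorem 1.

*The critical point.* First choose the scale $\mu=w$. Then $\beta=1$ and $c=1-\epsilon$. The $u_j$ equal $-1$ with multiplicity $q-r$ and some $u>0$ with multiplicity $r$. Equation (2) and the conditions $e_2=e_3=0$ read

$$
T=q-r+ru^2,\qquad 2\epsilon+\frac{\nu\epsilon^2}T=1,\qquad ru^3+T\epsilon(2-\epsilon)=q-r . \tag{F1}
$$

The first two equations make $T$ and $\epsilon$ nondecreasing functions of $u$. The left side of the third is then strictly increasing and unbounded, and it is less than $q-r$ at $u=0$. There is therefore exactly one solution.

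It satisfies (A1), and $e_4>0$ by Eq. (A2). In terms of this solution, the critical quantities are

$$
w_c=\frac T\epsilon-(q-r)+ru,\quad
\vartheta_c^2=w_c\Bigl(1+\frac1u\Bigr),\quad
x_c=\frac{cT^2}{w_c\epsilon^3},\quad
\ell_c=\frac{e_4^{1/4}T}{w_c\epsilon^2},\quad
\kappa=\frac{e_5}{5e_4^{5/4}}+\frac{c\epsilon}{e_4^{1/4}} . \tag{F2}
$$

*The window.* Now use the critical frame with $e_4=1$. Here $m=\min(r,q-r)$, and Lemma 1 applies with $\delta=m^{-1/4}$. Multiply all $a_j$, $w$ and $\mu$ by

$$
1+\frac{\tau\ell_c^2}{2x_c}=1+\frac{\tau}{2c\mu\epsilon}.
$$

This factor is $1+O(1/T)$, because $\mu\epsilon\ge T/2$.

The $u_j$ and $\beta$ do not change, while $\rho=T/\epsilon=\mu-s_1$ increases by $\tau/(2c\epsilon)$. Since $T=\rho^2/(2\beta\rho+\nu)$, we have $dT/d\rho=2c\epsilon$. Thus $T$ increases by $\tau+O(1/T)$, and $\epsilon$, $c$ and $\ell$ change by factors $1+O(1/T)$. It follows that

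$$
e_2=\tau+O(1/T),\qquad e_3=O(\epsilon),\qquad e_4=1+O(\epsilon^2).
$$

The model is $Cm^{-1/4}$-critical, and Theorem 2 gives the stated convergence.

*The crossover.* Let $\mathcal A$ be bounded and $\tilde r\to0$. Equation (F1) gives $ru^3\le q$. Up to factors $1+O(\tilde r^{1/3})$, we then find successively

$$
T\simeq q,\quad \epsilon\simeq\frac1{1+\sqrt{\mathcal A}},\quad ru^3\simeq q(1-\epsilon)^2,\quad
w_c\simeq\vartheta_c^2\simeq q\sqrt{\mathcal A},\quad e_4\simeq ru^4,\quad e_5\simeq ru^5 .
$$

Inserting these values into Eq. (F2) gives Eq. (7) and $\kappa\simeq r^{-1/4}/5$. ∎
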